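\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noline]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\g{\mathbf{g}}
\def\bo{\mathbf{o}}
\def\bu{\mathbf{u}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bc{\mathbf{c}}
\def\0{\mathbf{0}}
\def\1{\mathbf{1}}
\def\opt{\mathsf{opt}}
\def\DSMC{\mathsf{DrSMC}}
\def\EE{\mathbb{E}}
\def\KL{\mathrm{KL}}
\def\Trim{\textup{\textsc{Trim}}}
\def\Greedy{\textup{\textsc{Greedy}}}
\def\Locate{\textup{\textsc{Locate}}}
\def\Probe{\textup{\textsc{Probe}}}

\title{Nearly Tight Query--Approximation Trade-offs for Non-Monotone DR-submodular Maximization under Size Constraint with $B=k$}
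\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tran and Pham gave constant-ratio algorithms with $O(n\log k)$ queries for maximizing a non-negative DR-submodular function on $\{0,\dots,k\}^n$ subject to $\|\x\|_1\le k$. We determine, up to polylogarithmic factors, how many queries can be saved by lowering the ratio. For $k\ge2$ and $1/n\le\alpha\le c/\log^2n$, with $c>0$ an absolute constant, reaching ratio $\alpha$ with probability $2/3$ takes
\[
\widetilde\Theta\big(1+\alpha^2n+\alpha n^{2/3}+\alpha n/k\big)
\]
queries, where the hidden factors are powers of $\log n$ and do not depend on $k$. If only feasible vectors may be queried, the answer is $\widetilde\Theta(\alpha^2n+(\alpha n)^{2/3}+n/k)$. We also settle every intermediate limit on the size of a query. The lower bounds hold for all $\alpha\le 1$, for monotone functions and an exact oracle. The term $\alpha n^{2/3}$ is specific to the integer lattice: it is absent for monotone set functions. For $k\ge n^{1/3}$, the best ratio that polylogarithmically many queries reach with probability $2/3$ is therefore $\widetilde\Theta(n^{-2/3})$. It drops to $\widetilde O(1/n)$ if the algorithm is deterministic or queries only feasible vectors.

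\medskip\noindent\textbf{Keywords:} Query complexity $\cdot$ Lower bound $\cdot$ DR-submodular $\cdot$ Integer lattice $\cdot$ Size constraint
\end{abstract}

\section{Introduction}

Many allocation tasks, such as dividing an advertising budget among the users of a network, ask how many units each item should receive when further units are worth less and less. Soma and Yoshida~\cite{SY15} modelled such objectives as follows. Let $E$ be a ground set of size $n$, and let $\1_e$ be the unit vector of $e\in E$. A function $f$ on a box of $\mathbb Z_+^E$ is \emph{DR-submodular} if
\[
f(\x+\1_e)-f(\x)\ \ge\ f(\y+\1_e)-f(\y)
\]
whenever $\x\le\y$ and all four vectors lie in the box. We study the problem of Tran and Pham~\cite{TP25}. As they do, we take the bound $B$ on each coordinate to equal the budget $k$.

\begin{definition}[$\DSMC$ problem]
The input is an integer $k\ge1$ and a value oracle for a DR-submodular function $f:\{0,\dots,k\}^E\to\mathbb R_+$, not necessarily monotone. A vector $\x$ is \emph{feasible} if $\|\x\|_1\le k$. The goal is a feasible vector of maximum value. This value is denoted by $\opt$.
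\end{definition}

Tran and Pham give two deterministic algorithms, FastDrSub and FastDrSub+, with ratios $0.044$ and $1/4-\epsilon$ and with $O(n\log k)$ queries for fixed $\epsilon$. They have two motives: oracle calls are expensive, and a ratio that holds only in expectation says little about a single run. FastDrSub also lets its working vectors grow beyond the budget, evaluates $f$ on them, and trims them at the end.

Their paper proves no lower bound. Lower bounds for a monotone set function transfer to $\DSMC$ if one evaluates the function on the support of $\x$. However, such instances need no queries at all once $k\ge n$, and large $k$ is the reason for seeking a logarithmic dependence on $k$.

This leaves two questions. \textbf{(1)} How many queries does a ratio $\alpha$ require, as a function of $n$ and $k$, if it must hold in most runs? \textbf{(2)} How much do randomness and queries beyond the budget help?

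\paragraph{Our Contributions and Techniques.}
We say that an algorithm has \emph{reach} $R\in[1,\infty]$ if all its queries satisfy $\|\x\|_1\le Rk$. Reach $1$ allows only feasible queries, and reach $\infty$ is the usual oracle model. Define
\begin{equation}\label{eq:q}
\rho=\min\{R,1/\alpha\},\qquad
q=\max\Big\{\alpha^2n,\ \frac{(\alpha n)^{2/3}}{\rho^{1/3}},\ \frac{n}{\rho k}\Big\}.
\end{equation}
For $R=\infty$ this is $q=\max\{\alpha^2n,\ \alpha n^{2/3},\ \alpha n/k\}$. Our results are as follows (see Table~\ref{tab}).
\begin{itemize}
\item For all $k$, $\alpha$ and $R$, an algorithm of reach $R$ that has ratio $\alpha$ with probability $2/3$ makes $\Omega(q/\log n)-1$ queries, even on monotone functions (Theorem~\ref{thm:lower}). A deterministic algorithm makes at least $\alpha n-2$ (Proposition~\ref{prop:det}). At a constant ratio, the query bound of~\cite{TP25} can thus be lowered by a factor of at most $O(\log k\log n)$, and by at most $O(\log k)$ without randomness.
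\item For $k\ge2$ and $\alpha\ge1/n$, an algorithm of reach $R$ has ratio $\Omega(\alpha/\log^2n)$ with probability $1-1/n$ and makes $O((1+q)\log^8n)$ queries, also on non-monotone functions (Theorem~\ref{thm:upper}). In this range the lower bound is tight up to polylogarithmic factors in the ratio and in the number of queries.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Query bounds for $\DSMC$. The bounds of~\cite{Kuh21,PR25} come from set functions and are vacuous for $k\ge n$. The last three rows assume $k\ge2$, $1/n\le\alpha\le c/\log^2n$ and success probability $2/3$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\hline
\textbf{Reference}&\textbf{Ratio}&\textbf{Query complexity}&\textbf{Type}\\\hline
FastDrSub~\cite{TP25}&$0.044$&$O(n\log k)$&Deterministic\\
FastDrSub+~\cite{TP25}&$1/4-\epsilon$&$O(\frac n\epsilon\log\frac1\epsilon\log k)$&Deterministic\\
Kuhnle~\cite{Kuh21}&$\alpha$&$\Omega(\alpha n/k)$&Randomized\\
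Peng and Rubinstein~\cite{PR25}&constant&$\widetilde\Omega(n)$&Randomized\\\hline
This paper, $R=\infty$&$\alpha$&$\widetilde\Theta(1+\alpha^2n+\alpha n^{2/3}+\alpha n/k)$&Randomized\\
This paper, $R=1$&$\alpha$&$\widetilde\Theta(\alpha^2n+(\alpha n)^{2/3}+n/k)$&Randomized\\
This paper, any $R$&$\alpha$&$\widetilde\Theta(1+q)$&Randomized\\\hline
\end{tabular}
\end{table}

For example, let $k\ge n$ and $\alpha=n^{-2/3}$. Then polylogarithmically many queries suffice. With feasible queries the complexity is $\widetilde\Theta(n^{2/9})$, and a deterministic algorithm needs $n^{1/3}-2$ queries. The lattice can also be polynomially harder than sets with the same $n$ and $k$. For $k=\sqrt n$ and $\alpha=n^{-1/2}$ it needs $\widetilde\Omega(n^{1/6})$ queries, while monotone set functions need only polylogarithmically many (Remark~\ref{rem:sets}).

Our hard instance hides one valuable element among many \emph{decoys}, which have small random slopes and stop gaining after $t$ units. A query that gives the valuable element at most $t$ units sees its slope only through the noise of the decoys. A query that gives more than $t$ units to many elements either exceeds the reach or saturates the function. The algorithm could collect decoys instead, but each query reveals only $O(\log n)$ bits about where they are. Balancing these three obstacles gives the exponent $2/3$.

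The algorithm shows that there are no other obstacles. It splits a good solution into small and large coordinates, as in~\cite{TP25}, and finds the large ones by sketching vectors of marginal gains. Whenever noise defeats the sketch, subsampling finds an element that causes the noise, and these elements themselves form a good solution.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:pre} collects notation and basic lemmas. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:alg} gives the matching algorithm, and Section~\ref{sec:con} concludes.

\section{Related Works}\label{sec:related}

\paragraph{DR-submodular maximization.}
Soma and Yoshida~\cite{SY18} obtained ratio $1-1/e-\epsilon$ for monotone functions under a size constraint. Ene and Nguyen~\cite{EN16} reduced the lattice problem to a set problem with a knapsack constraint; see~\cite{LZ26} for deterministic linear-query algorithms for the latter. A worst-case bound for knapsack constraints cannot give Theorem~\ref{thm:upper}, because that problem contains the cardinality constraint $k=1$, which needs $\Omega(\alpha n)$ queries. Recent work on non-monotone objectives~\cite{AD26,Thr26} and on feasible queries~\cite{Ori26} studies the best constant ratio for polynomially many queries. We study fewer than $n$ queries.

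\paragraph{Sublinear query complexity.}
For monotone set functions, Kuhnle~\cite{Kuh21} merged elements into blocks and obtained ratio $\Omega(\alpha)$ with $O(\alpha n+1/\alpha)$ queries. He noted that infeasible queries are needed for this when $k=1$. He and, independently, Li et al.~\cite{LFKK22} proved an $\Omega(n/k)$ lower bound for constant ratios. The third term of~\eqref{eq:q} follows from that argument, and we borrow both the blocks and the truncation of the objective. Li et al.\ also proved $\Omega(n/\log n)$ for $k=\Theta(n)$, and Peng and Rubinstein~\cite{PR25} raised the $\Omega(n/k)$ bound to $\widetilde\Omega(n)$. These are the closest earlier lower bounds. We know of no earlier bound like the middle term of~\eqref{eq:q}.

\paragraph{Sketching and adaptive sensing.}
Lemma~\ref{lem:gauss} is a standard kind of argument in adaptive sensing~\cite{ACD13,PW13}. Our subroutine \Locate\ adapts the random-sign estimator of CountSketch~\cite{CCF02} to nonlinear functions. Subsampling at all dyadic rates comes from Indyk and Woodruff~\cite{IW05}.

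\section{Preliminaries}\label{sec:pre}

Throughout, $n$ exceeds a sufficiently large absolute constant, and $\Lambda=\lceil\log_2n\rceil$. A tilde hides powers of $\log n$ only. The oracle returns exact real values, and query bounds are worst-case bounds.

We write $\{\x\}$ for the support of $\x$, $\1_S$ for the indicator vector of $S$, and $\x|_S$ for $\x$ with its coordinates outside $S$ set to zero. The operations $\vee$ and $\wedge$ are the coordinatewise maximum and minimum, and $\ba^+=\ba\vee\0$ and $\ba^-=(-\ba)\vee\0$. Put $f(\z\mid\x)=f(\x+\z)-f(\x)$. DR-submodularity gives $f(\z\mid\x)\ge f(\z\mid\y)$ for $\x\le\y$ and $\z\ge\0$. To \emph{sample at rate $p$} is to keep each element independently with probability $p$.

Both the lower and the upper bound use the parameters
\begin{equation}\label{eq:par}
\kappa=\alpha\rho\in[\alpha,1],\qquad
\lambda=\max\Big\{\alpha\kappa,\ \Big(\frac{\kappa^2}{n}\Big)^{1/3},\ \frac1k\Big\}\le1,
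\qquad\text{so that}\quad q=\frac{\lambda n}{\rho}=\frac{\alpha\lambda n}{\kappa}\le n .
\end{equation}
By~\eqref{eq:q}, multiplying $\alpha$ by $C\ge1$ multiplies $q$ by at most $C^2$.

The next lemma is standard. Part (b) is a lattice version of an inequality of Feldman, Naor and Schwartz~\cite{FNS11}.

\begin{lemma}\label{lem:basic}
The following hold for vectors in the box.
\begin{enumerate}
\item[(a)] $f(\x+\y)\le f(\x)+f(\y)$ and $f(\x\vee\y)\le f(\x)+f(\y)$.
\item[(b)] If $\x\le\y$ and $\|\y\|_\infty\le k/2$, then $f(\y)\ge f(\x)/2$.
\item[(c)] If $\|\y\|_\infty\le k/2$ and $d$ is an integer with $1\le d\le k/4$, then $\sum_{e}f(d\1_e\mid\y)^-\le4df(\y)/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $f(\y\mid\x)\le f(\y\mid\0)$ and $f(\x\vee\y)-f(\x)\le f(\y)-f(\x\wedge\y)$, together with $f\ge0$. For (b), the vector $2\y-\x$ lies in the box, so $f(\y)-f(\x)\ge f(\y-\x\mid\y)\ge-f(\y)$. For (c), let $S$ be the set of elements with negative gain, and let $j=\lfloor k/(2d)\rfloor\ge k/(4d)$. Then $0\le f(\y+jd\1_S)\le f(\y)+j\sum_{e\in S}f(d\1_e\mid\y)$.
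\end{proof}

\begin{lemma}\label{lem:rank}
If at most $n$ real numbers have sum at least $\Sigma>0$, then for some power of two $s\ge1$, at least $s$ of them are at least $\Sigma/(2\Lambda s)$.
\end{lemma}
\begin{proof}
Sort the numbers in decreasing order and group the ranks into the intervals $[s,2s)$ for $s=1,2,4,\dots$. There are at most $2\Lambda$ groups, so one has sum at least $\Sigma/(2\Lambda)$. Its first number has rank $s$ and is at least $\Sigma/(2\Lambda s)$.
\end{proof}

We also use four classical facts; see~\cite{BLM13} for the first three and~\cite{KB80} for the last. Information is measured in nats.
\begin{itemize}
\item \emph{Pinsker.} The total variation distance between two laws is at most $\sqrt{\KL/2}$.
\item \emph{Donsker--Varadhan.} $\EE\,\phi(D,Y)\le I(D;Y)+\ln\EE\exp\phi(D',Y)$ for bounded $\phi$, where $D'$ is a copy of $D$ independent of $Y$.
\item \emph{Efron--Stein.} If adding $e$ changes a set function $h$ by at most $\bc(e)$ in absolute value, then $\operatorname{Var}h(S)\le\|\bc\|_2^2/4$ for a uniformly random set $S$.
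\item A binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$.
\end{itemize}

\section{The Lower Bounds}\label{sec:lower}

All hard functions in this section are monotone, vanish at $\0$, and are defined on the whole of $\mathbb Z_+^E$. The bounds remain true if queries outside the box are allowed.

\subsection{Deterministic Algorithms}

For comparison, we first record what the standard basic-solution argument gives.

\begin{proposition}\label{prop:det}
For every $k$, a deterministic algorithm with ratio $\alpha$ makes at least $\alpha n-2$ queries.
\end{proposition}
\begin{proof}
Answer each query $\x$ by $\|\x\|_1$. Let $\x_1,\dots,\x_Q$ be the queries and $\x_{Q+1}$ the output. Consider the vectors $\w\ge\0$ with $\langle\w,\1_E\rangle=n$ and $\langle\w,\x_j\rangle=\|\x_j\|_1$ for all $j\le Q+1$. They form a polytope that contains $\1_E$. A vertex $\w$ has at most $Q+2$ nonzero coordinates, so one of them is at least $n/(Q+2)$. On $f(\x)=\langle\w,\x\rangle$ the algorithm obtains at most $k$, while $\opt\ge kn/(Q+2)$.
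\end{proof}

\subsection{Randomized Algorithms}

Fix $\alpha\le1/1000$ and a deterministic algorithm of reach $R$ that makes exactly $Q$ queries, the last of which is its feasible output. We may assume that it obeys these rules on every sequence of answers. Suppose that
\begin{equation}\label{eq:Q}
1\le Q\le\frac{q}{1000\ln n}.
\end{equation}
The main case is $\lambda>1/k$, which we assume until Theorem~\ref{thm:lower}. Then $q\ge1$ is one of the first two terms of~\eqref{eq:q}. This forces $\alpha\ge1/n$, hence $\kappa\ge1/n$ and $\lambda\le\kappa$. We use the following notation.
\begin{itemize}
\item $t=\lfloor\lambda k\rfloor\ge\lambda k/2$, $v=\lambda^2/\kappa$, $\mu=2\sqrt{\ln n}$ and $N=\lceil\alpha\kappa n/\lambda\rceil$. By~\eqref{eq:par},
\begin{equation}\label{eq:N}
q\ \le\ q\kappa^2/\lambda^2=\alpha\kappa n/\lambda\ \le\ N\ \le\ \min\{n,\ 2\alpha\kappa n/\lambda\}.
\end{equation}
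\item $E$ is divided into $N$ cells, each of size at least $n/(2N)$. The set $D$ of \emph{decoys} contains one uniformly random element of each cell, chosen independently. The valuable element $i$ is uniform in $D$.
\item $\gamma$ is an independent standard Gaussian vector in $\mathbb R^E$. We set $\w(e)=\sigma_e(2\mu+\gamma(e))$, where $\sigma_e=v/\mu$ for $e\in D$ and $\sigma_e=v/(\mu n)$ otherwise.
\item The draw is \emph{valid} if $\|\gamma\|_\infty\le\mu$. This fails with probability at most $2n\exp(-\mu^2/2)=2/n$. In a valid draw, $\w(e)\in[v,3v]$ on $D$ and $\w(e)\in[0,3v/n]$ elsewhere.
\item $\bu_\x\in[0,1]^E$ is given by $\bu_\x(e)=\min\{\x(e),t\}/t$.
\end{itemize}
The hard function is
\begin{equation}\label{eq:hard}
f(\x)=\min\big\{1,\ \langle\w,\bu_\x\rangle+\x(i)/k\big\}.
\end{equation}
In a valid draw, the second argument $\psi$ of the minimum is a sum of nondecreasing concave functions of single coordinates. The gain $f(\1_e\mid\x)=\min\{\psi(\1_e\mid\x),(1-\psi(\x))^+\}$ is thus non-negative and nonincreasing in $\x$. So $f$ is monotone and DR-submodular, and $\opt=f(k\1_i)=1$.

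We compare two experiments, both defined for all draws. In the \emph{null experiment}, the $j$-th query $\x_j$ produces $Y_j=\langle\w,\bu_{\x_j}\rangle$, and the algorithm is told $\min\{1,Y_j\}$. The \emph{shifted experiment} is the same with $\w+(t/k)\1_i$ in place of $\w$. In both, $Y=(Y_1,\dots,Y_Q)$ determines all the queries.

\begin{lemma}\label{lem:gauss}
Let a deterministic strategy make $Q\le n$ adaptive linear measurements of $\nu+\gamma$, where $\gamma$ is a standard Gaussian vector in $\mathbb R^E$. Let $P_\nu$ be the law of the answers $Y$.
\begin{enumerate}
\item[(a)] For fixed $\nu$ and $\delta$, we have $\sum_{e}\KL(P_\nu\,\|\,P_{\nu+\delta\1_e})\le Q\delta^2/2$.
\item[(b)] If $\nu$ is random and independent of $\gamma$, then $I(\nu;Y)\le\frac Q2\ln(1+\EE\|\nu\|_2^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
At step $j$, choose a unit vector $\bb_j$ orthogonal to $\bb_1,\dots,\bb_{j-1}$ so that the $j$-th measurement vector lies in the span of $\bb_1,\dots,\bb_j$. Let $Z_j=\langle\bb_j,\nu+\gamma\rangle$. Then $Y$ is a fixed function of $Z$, so by data processing it suffices to treat $Z$. Given $\nu$ and $Z_1,\dots,Z_{j-1}$, the vector $\bb_j$ is determined, and the part of $\gamma$ orthogonal to the earlier directions is still standard Gaussian. Hence $Z_j$ is conditionally normal with mean $\langle\bb_j,\nu\rangle$ and variance $1$.

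By the chain rule, the divergence for $e$ is $\frac{\delta^2}2\EE_\nu\sum_j\bb_j(e)^2$. Summing over $e$ gives (a). A Gaussian has the largest entropy for its second moment, so $I(\nu;Z)\le\frac12\sum_j\ln\EE Z_j^2$. Since $\EE Z_j^2\le1+\EE\|\nu\|_2^2$, this gives (b).
\end{proof}

We first show that the algorithm finds few decoys.

\begin{lemma}\label{lem:decoy}
In the null experiment, let $\bu\in[0,1]^E$ be a function of $Y$ with $\|\bu\|_1\le K$. Then $\EE\langle\bu,\1_D\rangle\le0.003q+4KN/n$.
\end{lemma}
\begin{proof}
Let $\gamma'$ be another independent standard Gaussian vector. Put $\nu(e)=2\mu n+\sqrt{n^2-1}\,\gamma'(e)$ on $D$ and $\nu(e)=2\mu$ elsewhere. Then $(D,\frac{\mu n}v\w)$ has the same law as $(D,\nu+\gamma)$, and $1+\EE\|\nu\|_2^2\le1+n^3(4\mu^2+1)\le n^6$. In this representation $D\to\nu\to Y$ is a Markov chain. Lemma~\ref{lem:gauss}(b) and~\eqref{eq:Q} give $I(D;Y)\le3Q\ln n\le0.003q$.

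For a fixed $\bu$, the independence of the cells and the bound $\exp(u)\le1+2u$ on $[0,1]$ give
\[
\EE\exp\langle\bu,\1_D\rangle\le\prod_{\text{cells }C}\Big(1+\frac{2\langle\bu,\1_C\rangle}{|C|}\Big)\le\exp(4KN/n).
\]
The claim follows from the Donsker--Varadhan inequality.
\end{proof}

Let $\mathcal F$ be the event, determined by $(D,i,Y)$, that both of the following hold:
\begin{enumerate}
\item[(F1)] $Y_Q<1000\alpha$;
\item[(F2)] no query has both $\x_j(i)>t$ and $Y_j<1$.
\end{enumerate}

\begin{lemma}\label{lem:fail}
In the shifted experiment, $\Pr[\mathcal F]\ge0.9-2/n$.
\end{lemma}
\begin{proof}
The idea is to bound the probability in the null experiment, where $Y$ does not depend on $i$, and then to show that the two experiments are close.

\emph{Condition (F1) in the null experiment.} Let $\bu=\bu_{\x_Q}$. Feasibility gives $\|\bu\|_1\le k/t\le2/\lambda$. In a valid draw,
\[
Y_Q\le3v\langle\bu,\1_D\rangle+\frac{6v}{\lambda n}\le3v\langle\bu,\1_D\rangle+6\alpha,
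\]
because $v/\lambda=\lambda/\kappa\le1$ and $\alpha\ge1/n$. If $\lambda=\alpha\kappa$, then $3v\langle\bu,\1_D\rangle\le6v/\lambda=6\alpha$. Otherwise $\lambda^3=\kappa^2/n$, so $vq=\alpha$. Lemma~\ref{lem:decoy} and~\eqref{eq:N} then give
\[
3v\,\EE\langle\bu,\1_D\rangle\le0.009vq+\frac{24vN}{\lambda n}\le49\alpha .
\]
By Markov's inequality, the probability that the draw is valid and (F1) fails is at most $0.055$.

\emph{Condition (F2) in the null experiment.} Given $D$ and $\gamma$, which determine $Y$, the element $i$ is uniform in $D$. Suppose first that $\kappa=1$. In a valid draw, a query with $Y_j<1$ gives more than $t$ units to fewer than $1/v$ decoys. By~\eqref{eq:N}, the probability that the draw is valid and (F2) fails is at most $Q/(vN)\le Q/q\le0.001$.

If $\kappa<1$, then $R=\rho$. Let $X$ be the set of elements that receive more than $t$ units in some query. Then $|X|\le Q\rho k/t\le2Qn/q$. Lemma~\ref{lem:decoy} with $\bu=\1_X$ gives
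\[
\Pr[i\in X]=\frac{\EE|X\cap D|}{N}\le\frac{0.003q}N+\frac{8Q}q\le0.011 .
\]
In both cases, $\Pr[\mathcal F]\ge0.934-2/n$ in the null experiment.

\emph{Comparing the experiments.} Given $D$, the null experiment makes adaptive linear measurements of $2\mu\1_E+\gamma$. The shifted experiment adds $\delta\1_i$ to this vector, where $\delta=t\mu/(kv)\le\mu\kappa/\lambda$. Average Lemma~\ref{lem:gauss}(a) over $i\in D$ and over $D$. The divergence between the two laws of $(D,i,Y)$ is then at most
\[
\frac{Q\delta^2}{2N}\le\frac{Q\mu^2}{2q}\le\frac1{500},
\]
by~\eqref{eq:N} and~\eqref{eq:Q}. By Pinsker's inequality, their total variation distance is below $0.032$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $\alpha\in(0,1]$ and $R\in[1,\infty]$. Suppose that a randomized algorithm of reach $R$ has ratio $\alpha$ with probability at least $2/3$ on every monotone instance of $\DSMC$. Then it makes at least $10^{-9}q/\ln n-1$ queries.
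\end{theorem}
\begin{proof}
Let the algorithm query its output, which costs one more query. Dividing $\alpha$ by $1000$ divides $q$ by at most $10^6$. So it suffices to show, for $\alpha\le1/1000$, that an algorithm satisfying~\eqref{eq:Q} cannot have ratio $1000\alpha$ with probability $2/3$. We fix its coins and bound its success probability on a random instance.

\emph{Case $\lambda=1/k$.} Here $q=n/(\rho k)$, and we argue as in~\cite{Kuh21,LFKK22}. For $i$ uniform in $E$, let
\[
f_0(\x)=\min\{1,\alpha\|\x\|_1/k\},\qquad f_i(\x)=\min\{1,(\alpha\|\x\|_1+\x(i))/k\}.
\]
A query on which these functions differ has $\x(i)>0$ and $\|\x\|_1\le\rho k$. The run on $f_0$ contains such a query with probability at most $Q\rho k/n\le0.001$. Otherwise the run on $f_i$ is the same, and its output has value at most $\alpha$, while $\opt=1$.

\emph{Case $\lambda>1/k$.} Use the function~\eqref{eq:hard}. Suppose that the draw is valid and that $\mathcal F$ holds in the shifted experiment, where $Y_j=\langle\w,\bu_{\x_j}\rangle+\min\{\x_j(i),t\}/k$. By (F2), each query has $\x_j(i)\le t$ or $Y_j\ge1$. Either way, $\min\{1,Y_j\}=f(\x_j)$. The experiment is therefore a run on $f$, and by (F1) its output has value below $1000\alpha\cdot\opt$.

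By Lemma~\ref{lem:fail}, the probability that the draw is valid and the algorithm succeeds is at most $0.1+2/n$, for every choice of coins. The assumed guarantee makes the average of this probability at least $\frac23(1-2/n)$, a contradiction.
\end{proof}

\section{The Matching Algorithm}\label{sec:alg}

In this section $k\ge2$ and $1/n\le\alpha\le1$, so that $\lambda\ge1/n$. Notation introduced in Section~\ref{sec:lower} is no longer in force. Let $\mathcal L$ be the set of powers of two $\ell\ge1$ with $k/(4n)<\ell\le k/2$. We call them \emph{levels}. There are at most $2\Lambda$ levels.

\subsection{Subroutines}

\begin{lemma}\label{lem:level}
Let $\z\ne\0$ and $\|\z\|_1\le k/4$. There are a level $\ell\le\max\{2\|\z\|_\infty,k/(2n)\}$ and a set $O\subseteq\{\z\}$ with $\ell|O|\le k/2$ and $f(\ell\1_O)\ge f(\z)/(4\Lambda)$.
\end{lemma}
\begin{proof}
The largest level exceeds $k/4$, so we can round each positive coordinate $\z(e)$ up to the nearest level. The result is at most $\max\{2\z(e),k/(2n)\}$. Hence the set $O$ of elements rounded to a given $\ell$ satisfies $\ell|O|\le k/2$. The rounded vector has value at least $f(\z)/2$ by Lemma~\ref{lem:basic}(b). Now apply Lemma~\ref{lem:basic}(a) to its nonempty classes.
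\end{proof}

The next lemma gives two routine procedures. The second is a threshold greedy algorithm in the style of~\cite{BV14}.

\begin{lemma}\label{lem:sub}
\begin{enumerate}
\item[(a)] A procedure $\Trim(\z)$ makes $O(\Lambda)$ queries, all at vectors below $\z$. It returns a feasible vector of value at least $f(\z)\min\{1,k/(2\|\z\|_1)\}$, and it returns $\z$ itself if $\z$ is feasible.
\item[(b)] Let $\mathcal W$ be a family of disjoint subsets of $E$, called blocks, and let $1\le\ell\le k/2$ and $1\le b\le n$ be integers. Consider the vectors $\ell\1_S$ with $S$ a union of at most $b$ blocks, and let $h^*$ be their largest value. A procedure $\Greedy(\mathcal W,\ell,b)$ queries $O((|\mathcal W|+1)\Lambda)$ of these vectors and returns one of value at least $h^*/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) While the vector is infeasible, write it as a sum of two vectors whose sizes differ by at most one, and keep the better. Each step keeps half of the value by Lemma~\ref{lem:basic}(a). There are at most $\lceil\log_2(\|\z\|_1/k)\rceil\le\Lambda$ steps.

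(b) The function $h(J)=f(\ell\1_{\bigcup J})$ on subfamilies $J\subseteq\mathcal W$ is submodular. Compute $h_1=\max_{|J|\le1}h(J)$, so that $h_1\le h^*\le bh_1$. For each $\Gamma\in\{h_1,2h_1,\dots,2^\Lambda h_1\}$, start from $J=\emptyset$ and scan the blocks once. Add each block whose gain is at least $\Gamma/(4b)$, and stop when $|J|=b$. Return the best result.

Consider a guess $\Gamma\in[h^*/2,h^*]$. If $|J|=b$, then $h(J)\ge\Gamma/4\ge h^*/8$. Otherwise let $J^*$ be optimal. Lemma~\ref{lem:basic}(b) gives $h^*/2\le h(J\cup J^*)\le h(J)+\Gamma/4$, so $h(J)\ge h^*/4$.
\end{proof}

The last subroutine finds the elements whose gain stands out in the Euclidean norm. Put $P=10^6\Lambda$.

\begin{lemma}\label{lem:locate}
Let $h$ be a set function on $G\subseteq E$. Suppose that every gain $h(S\cup\{e\})-h(S)$ with $e\notin S$ is at least $\ba(e)$ and has absolute value at most $\bc(e)$. Without knowing $\ba$ or $\bc$, a procedure $\Locate(h)$ makes $O(\Lambda^2)$ queries and returns at most $4P$ elements. With probability at least $1/2$, they include every $e$ with $\ba(e)>0$ and $\ba(e)^2\ge\|\bc\|_2^2/P$.
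\end{lemma}
\begin{proof}
We may assume $\bc\ne\0$. Draw independent uniform subsets $S,S'$ of $G$. Let $\xi_e=1$ for $e\in S$ and $\xi_e=-1$ otherwise, and put $X_e=2\xi_e(h(S)-h(S'))$. Two queries give $X_e$ for all $e$. The mean of $X_e$ is the average gain of $e$, which lies in $[\ba(e),\bc(e)]$. By Efron--Stein, $\EE X_e^2=8\operatorname{Var}h(S)\le2\|\bc\|_2^2$.

Let $\eta=\|\bc\|_2/(4\sqrt P)$. By Chebyshev's inequality, an average of $128P$ samples is within $\eta$ of $\EE X_e$ with probability at least $3/4$. With probability at least $1/2$, the median of $O(\Lambda)$ such averages is within $\eta$ for all $e$ at once. Return the $4P$ elements with the largest medians, or all of $G$ if it is smaller. Each required element has median at least $3\eta$. Any element with such a median has $\bc(e)\ge2\eta$, and there are at most $4P$ of these.
\end{proof}

\subsection{The Algorithm SketchDrSub}

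Let $C$ be a sufficiently large absolute constant, and set
\[
L=3\Lambda,\quad d=\Big\lceil\frac{\lambda k}{100L}\Big\rceil,\quad t=2Ld,\quad
m=\lceil1000\Lambda q\rceil,\quad r=\min\Big\{m,\Big\lfloor\frac k{8d}\Big\rfloor\Big\}.
\]
Since $\lambda k\ge1$, we have $d\le\lambda k$ and $t\le6\Lambda\lambda k$. If $k\ge100L$, we also have $t\le k/25$. A \emph{random group} is a subset $G$ of $E$ sampled at rate $1/m$.

The procedure $\Probe(\x,G)$ returns $\emptyset$ if $t|G|>3\rho k/4$. Otherwise, for each $j\in\{1,\dots,2L-1\}$ and each $s\in\{1,2,4,\dots,2^\Lambda\}$, it samples $G'\subseteq G$ at rate $1/s$ and runs \Locate\ on
\[
S\mapsto f(\x+jd\1_G+d\1_S),\qquad S\subseteq G'.
\]
It returns the union of the lists. Thus it makes $O(\Lambda^4)$ queries and returns $O(\Lambda^3)$ elements.

Algorithm~\ref{alg} has three phases. Phase~1 handles solutions with small coordinates. Phase~2 collects in $\x$ the elements whose gains would drown a sketch. Phase~3 then searches for the elements that deserve large coordinates.

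\begin{algorithm}[ht]
\caption{SketchDrSub}\label{alg}
\DontPrintSemicolon
\KwIn{$f$, $E$, $k$, $\alpha$, $R$}
$\mathcal C\leftarrow\{\0\}$\tcp*{Phase 1}
\ForEach{level $\ell\le12\Lambda\lambda k$ and power of two $s\le\min\{n,k/(2\ell)\}$}{
$p\leftarrow\max\{\alpha,1/s\}$; sample $W\subseteq E$ at rate $p$\;
\If{$|W|\le4pn$}{
Split $W$ into a family $\mathcal W$ of at most $m$ blocks of size at most $\lceil|W|/m\rceil$\;
Add $\Trim(\Greedy(\mathcal W,\ell,\lfloor ps\rfloor))$ to $\mathcal C$\;}}
\If{$k\ge100L$}{
$\x\leftarrow\0$\tcp*{Phase 2}
\For{$r$ rounds}{
$T\leftarrow$ the union of $\Probe(\x,G)$ over $C\Lambda$ new random groups $G$\;
If $T\neq\emptyset$, take $e\in T$ maximizing $f(d\1_e\mid\x)$, and add $d\1_e$ to $\x$ if this gain is positive\;}
Add $\x$ to $\mathcal C$\;
$H\leftarrow$ the union of $\Probe(\x,G)$ over $Cm\Lambda$ new random groups $G$\tcp*{Phase 3}
Add $\Trim(t\1_G)$ to $\mathcal C$ for each of these groups with $t|G|\le\rho k/2$\;
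Add $\Greedy(\{\{e\}:e\in H\},\ell,\min\{n,\lfloor k/\ell\rfloor\})$ to $\mathcal C$ for each level $\ell$\;}
\Return a vector of largest value in $\mathcal C$\;
\end{algorithm}

\begin{lemma}\label{lem:light}
Phase~1 has reach $\rho$. Let $\ell$ be a level that it considers, and let $\ell|O|\le k/2$. With probability at least $1/4$, it produces a candidate of value at least $\alpha f(\ell\1_O)/(128\Lambda)$.
\end{lemma}
\begin{proof}
About $m$ we use only that
\begin{equation}\label{eq:m}
m\ge4\alpha^2n\qquad\text{and}\qquad m\ge8\ell n/(\rho k).
\end{equation}
Let $b=\lfloor ps\rfloor\ge ps/2$. A vector made of at most $b$ blocks has size at most $\ell b(1+4pn/m)$, and $\ell b\le\ell s\le k/2$. If $p=\alpha$, this size is at most $k/2+2k\alpha^2n/m\le k$, so \Trim\ loses nothing. If $p=1/s>\alpha$, then $b=1$ and the size is at most $k/2+\rho k/(2s)\le k\max\{1,\rho/s\}$. Then \Trim\ keeps a fraction of at least $\frac12\min\{1,s/\rho\}\ge\alpha s/2$. In both cases the reach is at most $\rho$, and the fraction kept is at least $\alpha s/(2b)$.

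Since $\0$ is a candidate, we may assume $f(\0)<f(\ell\1_O)/2$. Add the elements of $O$ one at a time, with $\ell$ units each, and let $w_e$ be the gain of $e$. These gains sum to more than $f(\ell\1_O)/2$, and $f(\ell\1_S)\ge\sum_{e\in S}w_e$ for all $S\subseteq O$. By Lemma~\ref{lem:rank}, for some power of two $s\le|O|$ there are $s$ elements with $w_e\ge w:=f(\ell\1_O)/(4\Lambda s)$.

In the iteration $(\ell,s)$, the set $W$ contains at least $b$ of them with probability at least $1/2$. Also $|W|>4pn$ with probability at most $1/4$. So with probability at least $1/4$, \Greedy\ is called and at most $b$ blocks cover $b$ such elements. Then $h^*\ge bw/2$ by Lemma~\ref{lem:basic}(b). The candidate has value at least $\frac{bw}{16}\cdot\frac{\alpha s}{2b}=\alpha sw/32$.
\end{proof}

To analyze Phases~2 and~3, assume $k\ge100L$ and $\opt>0$. We use the following notation.
\begin{itemize}
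\item $\bo$ is a vector with $\|\bo\|_1\le k/8$ and $V:=f(\bo)\ge\opt/16$. It exists by Lemma~\ref{lem:basic}(a), because an optimal solution is a sum of $16$ vectors of size at most $k/8$.
\item $\tau=Vd/k$, $M=\kappa V/(16\Lambda)$ and $\theta=\tau^2/(4M)$. Since $k/d\le100Ln$, we have $16V/\tau<2^{L-1}$.
\item A set $G$ is \emph{tame} if $t|G|\le\rho k/2$ and $f(t\1_G)\le M$.
\item For given $\x$ and $G$, the vector $\g_j\in\mathbb R^G$ has coordinates $\g_j(e)=f(d\1_e\mid\x+jd\1_G)$. Thus $\g_1\ge\g_2\ge\dots\ge\g_{2L}$.
\item $G$ is \emph{noisy at $\x$} if $\|\g_L^+\|_2>\tau$. A vector $\x$ is \emph{quiet} if a random group is noisy at $\x$ with probability at most $1/10$. By DR-submodularity, a quiet vector stays quiet when it grows.
\item $A(\x)$ is the set of elements $e$ such that $f(d\1_e\mid\x+t\1_{G\cup\{e\}})\ge\tau$ with probability at least $1/4$ over a random group $G$.
\end{itemize}
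The key lemma says that \Probe\ is useful whether or not the group is noisy.

\begin{lemma}\label{lem:probe}
Let $\|\x\|_1\le k/8$ and let $G$ be tame.
\begin{enumerate}
\item[(a)] If $G$ is noisy at $\x$, then with probability at least $1/8$, $\Probe(\x,G)$ contains an element $e$ with $f(d\1_e\mid\x)\ge\theta$.
\item[(b)] If $G$ is not noisy at $\x$ and $f(d\1_e\mid\x+t\1_{G\cup\{e\}})\ge\tau$, then with probability at least $1/2$, $\Probe(\x,G\cup\{e\})$ contains $e$.
\end{enumerate}
\end{lemma}
\begin{proof}
The idea is to find a step $j$ across which the relevant gains shrink by a factor of at most two. At such a step, $f$ is close enough to linear for \Locate.

Let $\bar G$ be the probed set, namely $G$ in (a) and $G\cup\{e\}$ in (b). Below, $\g_j$ refers to $\bar G$. This set passes the size test, because $t\le k/25$. For $j\le2L$, parts (a) and (b) of Lemma~\ref{lem:basic} give $f(\x+jd\1_{\bar G})\le2\,\opt+2M\le33V$. Part (c) then gives $\|\g_j^-\|_2\le\|\g_j^-\|_1\le132\tau$. The gains of the set function at step $j$ lie between $\g_{j+1}$ and $\g_j$. So Lemma~\ref{lem:locate} applies with the restrictions to $G'$ of $\ba=\g_{j+1}$ and $\bc=\g_j^+\vee\g_{j+1}^-$, and
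\begin{equation}\label{eq:c}
\|\bc\|_2^2\le\|\g_j^+\|_2^2+(132\tau)^2 .
\end{equation}

(a) Let $S$ be the set of elements with $\g_1(e)>0$. Then
\[
\|\g_1^+\|_1\le f(d\1_S\mid\x)\le f(d\1_S)\le2f(t\1_G)\le2M\le V .
\]
Since $\|\g_L^+\|_2>\tau$ and $V/\tau<2^{L-1}$, some $j<L$ has $\|\g_j^+\|_2\le2\|\g_{j+1}^+\|_2$. Put $\Sigma=\|\g_{j+1}^+\|_2^2>\tau^2$. By~\eqref{eq:c}, $\|\bc\|_2^2\le20000\,\Sigma$.

The positive coordinates of $\g_{j+1}$ that are below $\theta$ contribute at most $2M\theta=\tau^2/2$ to $\Sigma$. Apply Lemma~\ref{lem:rank} to the squares of the coordinates that are at least $\theta$. For some power of two $s$, it gives $s$ elements with $\g_{j+1}(e)\ge\theta$ and $\g_{j+1}(e)^2\ge\Sigma/(4\Lambda s)$.

The sample $G'$ for $(j,s)$ contains one of them with probability at least $1/2$. By Markov's inequality, $\|\bc|_{G'}\|_2^2\le80000\,\Sigma/s$ with probability at least $3/4$. If both events occur, that element satisfies $\g_{j+1}(e)^2\ge\|\bc|_{G'}\|_2^2/P$, and \Locate\ returns it with probability at least $1/2$. Finally, $f(d\1_e\mid\x)\ge\g_{j+1}(e)\ge\theta$.

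(b) We have $\g_L(e)\le f(d\1_e)\le16V$ and $\g_{2L}(e)\ge\tau$. So some $j\in\{L,\dots,2L-1\}$ has $\g_j(e)\le2\g_{j+1}(e)$, and $\g_{j+1}(e)\ge\tau$. Adding $e$ to $G$ and raising $j$ only lower the gains of the other elements. As $G$ is not noisy, their positive parts have Euclidean norm at most $\tau$. By~\eqref{eq:c}, $\|\bc\|_2^2\le(4+1+132^2)\,\g_{j+1}(e)^2\le P\,\g_{j+1}(e)^2$. The call of \Locate\ for this $j$ and $s=1$ therefore returns $e$ with probability at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that a random group is tame with probability at least $19/20$. For every $\x$ with $\|\x\|_1\le k/8$,
\[
f(\x)+f(\bo\wedge t\1_E)+f(\bo|_{A(\x)})\ge V/4 .
\]
\end{lemma}
\begin{proof}
Write $A=A(\x)$. For $e\notin A$, a random group conditioned on being tame satisfies $f(d\1_e\mid\x+t\1_{G\cup\{e\}})<\tau$ with probability more than $1/2$. By a union bound, there are $2\Lambda$ tame sets such that each $e\notin A$ satisfies this inequality for at least one of them. Their union $U$ has $f(t\1_U)\le2\Lambda M\le V/8$ by Lemma~\ref{lem:basic}(a). Put
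\[
\y=\x+t\1_U+(\bo\wedge t\1_E)+\bo|_A,\qquad
\z=\y+\sum_{e\notin A,\ \bo(e)>t}\lfloor\bo(e)/d\rfloor\,d\1_e .
\]
Each $e$ in the sum has $\y\ge\x+t\1_{U\cup\{e\}}$, so each of its increments $d\1_e$ gains less than $\tau$. Hence $f(\z)\le f(\y)+\tau\|\bo\|_1/d\le f(\y)+V/8$. Since $t\ge d$, we have $\z\ge\bo$. Also $\|\z\|_\infty\le k/4+2t\le k/2$, so $f(\z)\ge V/2$ by Lemma~\ref{lem:basic}(b). It remains to apply Lemma~\ref{lem:basic}(a) to the four terms of $\y$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $k\ge2$, $\alpha\in[1/n,1]$ and $R\in[1,\infty]$. Algorithm~\ref{alg} has reach $R$. On every instance of $\DSMC$, the best of $O(\log n)$ independent runs has ratio $\Omega(\alpha/\log^2n)$ with probability at least $1-1/n$. These runs make $O((1+q)\log^8n)$ queries in total.
\end{theorem}
\begin{proof}
It suffices to show that one run has the stated ratio with probability at least $1/4$. The idea is that each term in Lemma~\ref{lem:cover} is recovered by one of the phases. We may assume $\opt>f(\0)$, since $\0$ is a candidate.

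If $k<100L$, then Phase~1 considers $\ell=1$, and some $e$ has $f(\1_e)\ge\opt/k=\Omega(\opt/\Lambda)$. Lemma~\ref{lem:light} with $O=\{e\}$ gives the claim. Now let $k\ge100L$. Whenever we apply Lemma~\ref{lem:level} below, the case of a zero vector is covered by the candidate $\0$.

\emph{Case 1: $f(\bo\wedge t\1_E)\ge V/12$.} Lemma~\ref{lem:level} gives a level $\ell\le\max\{2t,k/(2n)\}\le12\Lambda\lambda k$ and a set $O$ with $\ell|O|\le k/2$ and $f(\ell\1_O)=\Omega(V/\Lambda)$. The claim follows from Lemma~\ref{lem:light}.

\emph{Case 2: a random group is tame with probability below $19/20$.} We have $\EE[t|G|]\le6\Lambda\lambda kn/m\le0.006\rho k$. So $t|G|>\rho k/2$ with probability at most $0.012$. With probability at least $0.038$, therefore, $t|G|\le\rho k/2$ and $f(t\1_G)>M$. Phase~3 draws such a group with probability at least $1-1/n$. \Trim\ then returns a value of at least $M/\rho=\alpha V/(16\Lambda)$.

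\emph{Case 3: neither of the above.} If $\x$ is not quiet, a random group is both tame and noisy with probability at least $1/20$. By Lemma~\ref{lem:probe}(a), a round of Phase~2 that starts from such an $\x$ gains at least $\theta$, except with probability $(1-1/160)^{C\Lambda}\le n^{-3}$. As $r\le n^2$, with probability at least $1-1/n$ this holds for all such rounds. Assume so, and let $\x$ be the final vector.

If $\x$ is not quiet, then no earlier vector was quiet, so $f(\x)\ge r\theta$. Here $r\ge\min\{m,k/(16d)\}$, $\theta=4\Lambda V(d/k)^2/\kappa$ and $d/k\ge\lambda/(300\Lambda)$. By~\eqref{eq:par},
\[
m\theta=\Omega\Big(\frac{q\lambda^2}{\kappa}V\Big)=\Omega\Big(\frac{\lambda^3n}{\kappa^2}\,\alpha V\Big)=\Omega(\alpha V),
\qquad
\frac{k\theta}{16d}=\Omega\Big(\frac\lambda\kappa V\Big)=\Omega(\alpha V).
\]
So $f(\x)=\Omega(\alpha V)$.

Suppose instead that $\x$ is quiet, and let $e\in A(\x)$. A random group $G$ meets all the hypotheses of Lemma~\ref{lem:probe}(b) with probability at least $\frac14-\frac1{20}-\frac1{10}=\frac1{10}$. A random group contains $e$ with probability $1/m$, and conditioned on this it is distributed as $G\cup\{e\}$. So each probe of Phase~3 returns $e$ with probability at least $1/(20m)$. Hence $A(\x)\subseteq H$ with probability at least $1-1/n$. By Lemma~\ref{lem:cover}, either $f(\x)\ge V/12$ or $f(\bo|_{A(\x)})\ge V/12$. In the first event the candidate $\x$ suffices. In the second, Lemmas~\ref{lem:level} and~\ref{lem:sub}(b) show that one of the calls of \Greedy\ on $H$ returns a value $\Omega(V/\Lambda)$.

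We now check the reach. Phase~1 is covered by Lemma~\ref{lem:light}. We always have $\|\x\|_1\le rd\le k/8$, so the queries of \Probe\ have size at most $k/8+3\rho k/4\le Rk$. The calls of \Trim\ in Phase~3 stay within size $\rho k/2$. All other queries, and all candidates, are feasible.

Finally, we count queries. Phase~1 makes $O(m\Lambda^3)$. The $O(m\Lambda)$ probes, with the evaluations and trimmings that follow them, make $O(m\Lambda^5)$. Since $|H|=O(m\Lambda^4)$, the calls of \Greedy\ on $H$ make $O(m\Lambda^6)$. As $m=O((1+q)\Lambda)$, one run makes $O((1+q)\Lambda^7)$ queries.
\end{proof}

\begin{corollary}\label{cor}
There is a constant $c>0$ with the following property. For $k\ge2$, $1/n\le\alpha\le c/\log^2n$ and $R\in[1,\infty]$, let $Q^*$ be the least number of queries with which an algorithm of reach $R$ has ratio $\alpha$ with probability $2/3$. Then $1+Q^*=\widetilde\Theta(1+q)$, both for monotone and for general instances of $\DSMC$.
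\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:upper} with $\alpha\log^2n/c$ in place of $\alpha$. This multiplies $q$ by $O(\log^4n)$.
\end{proof}

\begin{remark}\label{rem:sets}
The term $\alpha n^{2/3}$ cannot come from monotone set functions. Let $g$ be non-negative, monotone and submodular, with cardinality bound $k\ge2$, and put $f(\x)=g(\{\x\})$. By subadditivity, some set $O$ with $|O|\le k/2$ has $g(O)\ge\opt/3$. Run Phase~1 alone, with $R=\infty$, $\ell=1$ and $m=\lceil8\max\{\alpha^2n,\alpha n/k\}\rceil$. Then~\eqref{eq:m} holds, so the proof of Lemma~\ref{lem:light} gives ratio $\Omega(\alpha/\log n)$ with probability $1/4$. After rescaling and repeating, $\widetilde O(1+\alpha^2n+\alpha n/k)$ queries suffice in the range of Corollary~\ref{cor}.
\end{remark}

\section{Conclusion}\label{sec:con}

For $\DSMC$ with $B=k\ge2$ and ratios between $1/n$ and $c/\log^2n$, we determined the bounded-error query complexity up to polylogarithmic factors in $n$, for every limit on the size of a query. At constant ratios, our lower bounds leave only logarithmic room below the $O(n\log k)$ bound of Tran and Pham. At smaller ratios, randomness and queries beyond the budget can each save a polynomial factor. The exponent $2/3$ marks the limit of these savings, however large the budget is.

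Our algorithm serves to show that the lower bound is tight, and we have not optimized its constants or its logarithmic factors. The trade-off concerns ratios that hold with probability $2/3$, and we do not claim it for ratios that hold only in expectation. Finding the exact logarithmic factors, and the trade-off for coordinate bounds $B<k$, remains open.

\end{document}
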